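# Secret sharing on the $d$-dimensional cube at distance $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take two copies of $\{0,1\}^d$, and join two words from different copies if they differ in at most $k$ places. For $k=1$ this graph is the $(d+1)$-dimensional cube. We show that for fixed $k$ and $d\to\infty$ the information ratio of perfect secret sharing on this graph has order $d^{\lceil k/2\rceil}$, and that for $k=2r$ it is asymptotically $\binom dr/\binom{2r}r$. We also treat the points of a single cube, and of the lattice, joined at Euclidean distance $\sqrt k$. There we find the order of the ratio for every fixed odd $k$, and its asymptotic value for $k=2$.

## 1 Introduction

A perfect secret sharing scheme on a graph hands a share to each vertex. The two ends of any edge must be able to compute the secret, and an independent set must learn nothing about it. The *information ratio* of the graph measures how large the largest share has to be, compared with the secret. Beimel's survey [2] gives the background.

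Stinson [13] proved that a graph of maximum degree $\delta$ has ratio at most $(\delta+1)/2$. This bound is attained by the graphs of van Dijk [9] and Blundo et al. [5], by graphs of large girth [7], and by the smaller examples of Gyarmati and Ligeti [11]. Trees have ratio below 2, and the exact values are known [8]. Csirmaz [6] proved that for $d\ge2$ the $d$-dimensional cube has ratio $d/2$ and the $d$-dimensional lattice has ratio $d$. All published lower bounds that we know of for unrestricted schemes on $n$-vertex graphs are $O(\log n)$. For linear schemes, polynomial bounds go back to Beimel, Gál and Paterson [3].

The cube and the lattice are defined by joining points at distance 1. We ask what happens at larger distances. Let $H^d_k$ be the bipartite graph whose classes $A$ and $B$ are two copies of $\{0,1\}^d$, with $a\in A$ joined to $b\in B$ when their Hamming distance is at most $k$. Deleting the last coordinate identifies the $(d+1)$-dimensional cube with $H^d_1$.

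The graph $H^d_k$ has degree about $d^k/k!$ and contains a spanned cube of dimension $d-k+2$. The results above thus place its ratio between $\Omega(d)$ and $O(d^k)$. It turns out that the exponent goes up by one at every second value of $k$.

**Theorem 1.1.** *Fix $r\ge1$ and let $d\to\infty$. The information ratio of $H^d_{2r}$ is*
$$(1+o(1))\binom dr\Big/\binom{2r}r ,$$
*and that of $H^d_{2r-1}$ is $\Theta(d^r)$. Both statements hold for the worst case and for the average ratio.*

In particular, allowing a second differing place multiplies the degree by about $d/2$, but the ratio stays asymptotically $d/2$. Since $H^d_k$ has $n=2^{d+1}$ vertices, we also get the following.

**Corollary 1.2.** *For each $r\ge1$ there is an explicit infinite family of vertex-transitive graphs whose information ratio is $(1+o(1))\frac{r!}{(2r)!}(\log_2n)^r$, where $n$ is the number of vertices.*

Theorem 1.1 follows from a trade-off between the two classes, stated as Theorem 3.1. For fixed $1\le j\le k$ it shows that if the average ratio on $A$ is $o(d^{k-j+1})$, then the average ratio on $B$ is at least $(1-o(1))\binom dj/\binom kj$. This value on $B$ is attained by a scheme whose ratio on $A$ is only $O(d^{k-j})$.

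The method also applies without doubling the vertex set. Let $C^d(k)$ and $L^d(k)$ be the graphs on $\{0,1\}^d$ and on $\mathbb Z^d$ in which points at Euclidean distance exactly $\sqrt k$ are joined.

**Theorem 1.3.** *Let $d\to\infty$. For fixed odd $k$, both $C^d(k)$ and $L^d(k)$ have worst case information ratio $\Theta(d^{(k+1)/2})$. The worst case ratios of $C^d(2)$ and $L^d(2)$ are $(1+o(1))d/2$ and $(1+o(1))d$, respectively.*

Our starting point is the inequality that Csirmaz applies to each matching edge in his induction [6, Lemmas 3.2 and 4.2]. We apply it along an ordering of the edges, under a condition reminiscent of West's gossip schemes [14]. The ordering comes from integer polynomials. The positivity argument behind it is of the kind used for point–line incidences by Pach and Tardos [12], and multiplying polynomials through their values is familiar from [4].

One such ordering gives the right exponent. To get the constant we run many of them, one after another, on overlapping sets of coordinates. Each 1 in a word is marked with the ordering that may move it, and a packing theorem of Frankl and Füredi [10] keeps the orderings from interfering.

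Section 2 fixes the notation and quotes the two results we use. Theorem 1.1 is proved in Section 3 and Theorem 1.3 in Section 4. Section 5 lists the cases that remain open.

## 2 Definitions

We write $[d]=\{1,\dots,d\}$ and identify words in $\{0,1\}^d$ with subsets of $[d]$. For a set $S$ of vertices and a vertex $v$, we abbreviate $S\cup\{v\}$ to $Sv$.

A *perfect scheme* on a graph $G$ consists of jointly distributed random variables with finite ranges: a secret $\xi$ with entropy $\mathbf H(\xi)>0$, and a share $\xi_v$ for each vertex $v$. Put $\xi_S=(\xi_v:v\in S)$. We require that $\xi_S$ determines $\xi$ if $S$ contains an edge, and that $\xi_S$ is independent of $\xi$ otherwise.

The ratio at $v$ is $\mathbf H(\xi_v)/\mathbf H(\xi)$. The *worst case* (*average*) *information ratio* of $G$ is the infimum, over all perfect schemes, of the maximum (average) of these numbers. The worst case ratio does not increase on passing to a spanned, that is, induced subgraph. For an infinite graph we define it as the supremum over the finite spanned subgraphs.

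It is convenient to condition on the secret. Given a scheme, put
$$f(S)=\frac{\mathbf H(\xi_S\mid\xi)}{\mathbf H(\xi)},\qquad f(v\mid S)=f(Sv)-f(S).$$
Then $f(v)$ is the ratio at $v$, and

- (a) $f(\emptyset)=0$ and $f(v\mid S)\ge0$;
- (b) $f(v\mid S)\ge f(v\mid S')$ whenever $S\subseteq S'$;
- (c) if $ab$ is an edge and both $Sa$ and $Sb$ are independent sets, then $f(a\mid S)\ge1+f(a\mid Sb)$.

The first two are standard properties of entropy. The third follows from
$$\mathbf H(\xi_a\mid\xi_S,\xi)=\mathbf H(\xi_a\mid\xi_S)\ge\mathbf H(\xi_a\mid\xi_{Sb})=\mathbf H(\xi_a,\xi\mid\xi_{Sb})=\mathbf H(\xi)+\mathbf H(\xi_a\mid\xi_{Sb},\xi).$$
Our lower bounds use only (a)–(c). These properties are preserved when $f$ is averaged over a group of automorphisms of $G$.

All upper bounds come from Stinson's decomposition theorem.

**Fact 2.1** ([13]). *Suppose a family of complete multipartite subgraphs of $G$ covers every edge at least $\lambda$ times, and the vertex $v$ lies in $n_v$ of them. Then $G$ has a perfect scheme with ratio at most $n_v/\lambda$ at every $v$.*

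We also need the following consequence of the induced packing theorem of Frankl and Füredi. The case $j=1$ is trivial.

**Fact 2.2** ([10, Theorem 2.2]). *Let $F$ be a $j$-uniform hypergraph with $|F|\ge1$ edges, and let $\delta>0$. For every sufficiently large $N$ there are*
$$m\ge(1-\delta)\frac{N^j}{j!\,|F|}$$
*injections $\varphi_1,\dots,\varphi_m:V(F)\to[N]$ such that, for $\mu\ne\nu$, no edge of $\varphi_\mu(F)$ is contained in the range of $\varphi_\nu$.*

These copies of $F$ are edge-disjoint, so $m\le N^j$.

## 3 The case of two cubes

**Theorem 3.1.** *Fix $k\ge1$.*

*(i) For each $0\le j\le k$ there is a perfect scheme on $H^d_k$ whose ratio, as $d\to\infty$, is at most $(1+o(1))\binom d{k-j}/\binom kj$ at each vertex of $A$ and at most $(1+o(1))\binom dj/\binom kj$ at each vertex of $B$.*

*(ii) For each $1\le j\le k$ and $\varepsilon>0$ there is a constant $C$ such that the following holds for all large $d$. If a perfect scheme on $H^d_k$ has average ratio $\alpha$ on $A$ and $\beta$ on $B$, then*
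$$\beta+C\,d^{\,2j-k-1}\alpha\ \ge\ (1-\varepsilon)\binom dj\Big/\binom kj. \tag{1}$$

**Proof.** We begin with the construction. For $z\in\{0,1\}^d$ take the Hamming ball of radius $k-j$ around $z$ in $A$, and the ball of radius $j$ around $z$ in $B$. Together they span a complete bipartite graph. A vertex of $A$ lies in $(1+o(1))\binom d{k-j}$ of these graphs, and a vertex of $B$ in $(1+o(1))\binom dj$ of them.

By Fact 2.1 it suffices to show that each edge $ab$ is covered at least $\binom kj$ times when $d$ is large. For $j=0$ or $j=k$ take $z=b$ or $z=a$, respectively. For $0<j<k$ there are three cases.

- If $a$ and $b$ are at distance $k$, there are $\binom kj$ suitable points $z$ on the shortest paths of the cube between them.
- If the distance is $k-1$, there are $\binom{k-1}j+\binom{k-1}{j-1}=\binom kj$ such points.
- If the distance is smaller, some word is within $k-j-1$ of $a$ and within $j-1$ of $b$. All its $d$ neighbors in the cube are suitable.

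This proves (i).

For (ii) we use an auxiliary graph with linearly ordered edges. A walk in it is *increasing* if each of its edges comes strictly later than the preceding one. The map in the next lemma need not be injective, and we shall use this freedom.

**Lemma 3.2.** *Let $\Gamma$ be a finite bipartite graph with classes $X$, $Y$ and a linearly ordered edge set $E$. Let $v\mapsto\bar v$ map the vertices of $\Gamma$ to those of a graph $G$, taking edges to edges. Suppose that*

1. *for each component of $\Gamma$, the images of its vertices in $X$ form an independent set of $G$;*
2. *if an increasing walk with at least three edges leads from $x\in X$ to $y\in Y$, then $\bar x\bar y$ is not an edge of $G$.*

*Then every $f$ satisfying (a)–(c) on $G$ has $\sum_{v\in X\cup Y}f(\bar v)\ge|E|$.*

**Proof.** Give each vertex $v$ of $\Gamma$ a set $S_v$ of vertices of $G$, initially empty. Process the edges in order. At the edge $xy$, with $x\in X$ and $y\in Y$, put $a=\bar x$, $b=\bar y$ and $S=S_x\cup S_y$. Then replace $S_x$ by $S$ and $S_y$ by $Sa$.

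By induction, each element of $S_v$ is the image of some $x_0\in X$ from which a non-empty increasing walk of processed edges leads to $v$. Consider the moment just before $xy$ is processed. By condition 1, $S_xa$ is independent. A non-empty walk from $x_0$ to $x$ has at least two edges, and we may append $xy$ to it. So condition 2 shows that $S_xb$ is independent as well. Now (c) and (b) give
$$
\begin{aligned}
f(a\mid S_x)+f(b\mid S_y)&\ge1+f(a\mid S_xb)+f(b\mid S_y)\\
&\ge1+f(a\mid Sb)+f(b\mid S)\\
&=1+f(a\mid S)+f(b\mid Sa).
\end{aligned}
$$
Thus each step lowers $\sum_vf(\bar v\mid S_v)$ by at least 1. This sum starts at $\sum_vf(\bar v)$ and is never negative. ∎

**Polynomials and frames.** Fix $1\le j\le k$ and $0<\varepsilon<1$, and put $j'=k+1-j$. For $1\le n\le k$ let
$$\Lambda_n=\{(p(1),\dots,p(k)) : p\text{ is a polynomial with integer coefficients and }\deg p<n\}.$$
We identify a vector of $\Lambda_n$ with its polynomial, and multiply vectors coordinatewise. A non-zero member of $\Lambda_n$ has at most $n-1$ zero coordinates. Order the polynomials by declaring $p>0$ when the leading coefficient of $p$ is positive. Sums and products of positive polynomials are then positive.

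A *frame of width $q$* is a subset of $[d]$ together with an identification of it with $[k]\times\{0,\dots,q-1\}$. The points $(i,c)$ with a given $i$ form its $i$-th *row*. An integer vector $z\in[0,q)^k$ determines the *block* $\langle z\rangle=\{(i,z_i):i\in[k]\}$.

A *layout* consists of frames $P_1,\dots,P_m$ of a common width $q$ and non-empty sets $U\subset\Lambda_j$, $T\subset\Lambda_{j'}$. We require that $U+T\subseteq[0,q)^k$ and
$$|\langle u+t\rangle_\mu\cap P_\nu|<j\qquad\text{for all }\mu\ne\nu,\ u\in U,\ t\in T. \tag{2}$$
Here $\langle\cdot\rangle_\mu$ denotes a block of $P_\mu$. Different frames may overlap.

**The graph of a layout.** Put $\ell=\lfloor\varepsilon q/(2m)\rfloor$. Consider tuples $w=(w_1,\dots,w_m)$ of *pairwise disjoint* sets with $w_\nu\subseteq P_\nu$. Let $W$ consist of the tuples in which all sets have size $\ell$. Let $W_\mu$ consist of those in which $w_\mu$ has size $\ell+k$ and the other sets have size $\ell$.

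The vertices of $\Gamma$ are pairs $(w,\tau)$, where $\tau=(\tau_1,\dots,\tau_m)$.

- $Y$ consists of the pairs with $w\in W$ and $\tau\in T^m$.
- $X_\mu$ consists of the pairs with $w\in W_\mu$, $\tau_\mu\in U$, and $\tau_\nu\in T$ for $\nu\ne\mu$. We put $X=X_1\cup\dots\cup X_m$.

The image of $v=(w,\tau)$ is the set $\bar v=w_1\cup\dots\cup w_m$. We write $w_\nu(v)$ for the sets of $v$.

Let $y=(w,\tau)\in Y$, $\mu\in[m]$ and $u\in U$, and put $t=\tau_\mu$. If the block $\langle u+t\rangle_\mu$ is disjoint from $\bar y$, add it to $w_\mu$ and replace $\tau_\mu$ by $u$. This gives a vertex of $X_\mu$, and we join it to $y$. The edge has *label* $(\mu,u,t)$ and *phase* $\mu$. Order the edges lexicographically by their labels, breaking ties arbitrarily.

Note that $|\bar x|=|\bar y|+k$ for all $x\in X$ and $y\in Y$, and that $\bar y\subset\bar x$ when $xy$ is an edge.

**Lemma 3.3.** *If an increasing walk with at least three edges leads from $x\in X$ to $y\in Y$ in the graph of a layout, then $\bar y\not\subset\bar x$.*

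**Proof.** For a subset $D$ of a given frame and $p=0,1,2$, define $M_p(D)\in\mathbb Z^k$ by
$$M_p(D)_i=\sum_{(i,c)\in D}c^p .$$
Thus $M_0$ counts the points in each row, and $M_p(\langle z\rangle)=z^p$.

First consider an increasing walk $y_0x_1y_1\dots x_hy_h$ with $h\ge1$ that starts in $Y$ and stays in one phase $\mu$. Let $u_e$ and $t_e$ be the values of $\tau_\mu$ at $x_e$ and $y_e$. The edges at $x_e$ are determined by the last entries of their labels, so $t_0<t_1<\dots<t_h$. The edges of phase $\mu$ at $y_e$ are determined by the middle entries, so the $u_e$ also increase strictly. From $y_{e-1}$ to $y_e$, the set $w_\mu$ gains the block $\langle u_e+t_{e-1}\rangle_\mu$ and then loses the block $\langle u_e+t_e\rangle_\mu$. Hence
$$M_p(w_\mu(y_0))-M_p(w_\mu(y_h))=\sum_{e=1}^h\big((u_e+t_e)^p-(u_e+t_{e-1})^p\big). \tag{3}$$
We draw two conclusions.

*(I) The set $w_\mu(y_h)\setminus w_\mu(y_0)$ has at least $j$ points.*

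By (3), the sets $w_\mu(y_0)$ and $w_\mu(y_h)$ have equally many points in each row, and their vectors $M_1$ differ by $t_h-t_0$. This is a non-zero member of $\Lambda_{j'}$, so it has at least $k-j'+1=j$ non-zero coordinates. Each corresponding row contains a point of $w_\mu(y_h)\setminus w_\mu(y_0)$.

*(II) If the walk remains increasing when an edge $x_0y_0$ of phase $\mu$ is put in front of it, then $w_\mu(y_h)\not\subset w_\mu(x_0)$.*

Let the new edge have label $(\mu,u_0,t_0)$, so that $u_0<u_1$. Suppose the inclusion holds, and put $D=w_\mu(x_0)\setminus w_\mu(y_h)$. Then $M_p(D)$ equals $(u_0+t_0)^p$ plus the right hand side of (3). For $p=0$ this says that $D$ is a block, and for $p=1$ that $D=\langle u_0+t_h\rangle_\mu$. Therefore
$$M_2(D)=(u_0+t_h)^2=(u_0+t_0)^2+\sum_{e=1}^h\big((u_0+t_e)^2-(u_0+t_{e-1})^2\big).$$
Comparing the two expressions for $M_2(D)$, we obtain
$$\sum_{e=1}^h(u_e-u_0)(t_e-t_{e-1})=0\qquad\text{in }\mathbb Z^k .$$
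As a polynomial, the left hand side is positive and has degree at most $(j-1)+(j'-1)=k-1$. It cannot vanish at all of $1,\dots,k$. This proves (II).

Now take an arbitrary increasing walk $x_0y_0\dots x_ny_n$ with $x_0\in X$ and $n\ge1$, and suppose that $\bar y_n\subset\bar x_0$. All edges at a vertex of $X$ have the same phase. So the walk splits, at vertices of $Y$, into segments of constant phase, and these phases increase strictly.

Let the first segment have phase $\mu$ and end at $y_h$. The set $w_\mu$ does not change afterwards, so $w_\mu(y_h)\subseteq\bar y_n\subset\bar x_0$. For $\nu\ne\mu$ this set is disjoint from $w_\nu(y_h)=w_\nu(x_0)$. Consequently $w_\mu(y_h)\subseteq w_\mu(x_0)$, and (II) forces $h=0$.

There is then a second segment, of some phase $\nu>\mu$, from $y_0$ to some $y_g$ with $g\ge1$. Again $w_\nu(y_g)\subseteq\bar y_n\subset\bar x_0$. For $\rho\ne\nu$ this set is disjoint from $w_\rho(y_g)=w_\rho(y_0)$. Hence
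$$w_\nu(y_g)\setminus w_\nu(y_0)\ \subseteq\ (\bar x_0\setminus\bar y_0)\cap P_\nu .$$
By (I) the left side has at least $j$ points. But $\bar x_0\setminus\bar y_0$ is a block $\langle u+t\rangle_\mu$, so by (2) the right side has fewer than $j$. This is a contradiction. ∎

**Lemma 3.4.** *The graph of a layout satisfies*
$$|E|\ge(1-\varepsilon)\,m|U|\,|Y|,\qquad |X|\le\Big(\frac{2km}\varepsilon\Big)^k\,\frac{m|U|}{|T|}\,|Y| .$$

**Proof.** The set $W$ is non-empty, since $m\ell\le kq/2$. Choose $w\in W$ uniformly. Given the other sets, $w_\nu$ is a uniform $\ell$-subset of a set of at least $kq-m\ell\ge kq/2$ points. So a given point lies in $w_\nu$ with probability at most $2\ell/(kq)$. A given block therefore meets $w_1\cup\dots\cup w_m$ with probability at most $2m\ell/q\le\varepsilon$. As $Y=W\times T^m$, the first inequality follows.

Counting the ways to pass from $W_\mu$ to $W$ by deleting $k$ points of $w_\mu$ gives $|W_\mu|\binom{\ell+k}k\le|W|\binom{kq}k$. Hence
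$$\frac{|W_\mu|}{|W|}\le\Big(\frac{kq}{\ell+1}\Big)^k\le\Big(\frac{2km}\varepsilon\Big)^k .$$
Since $|X_\mu|=|W_\mu|\,|U|\,|T|^{m-1}$, the second inequality follows too. ∎

It remains to find a layout in which $m|U|$ and $|T|$ are large while $m$ is bounded.

**Lemma 3.5.** *There are positive constants $m_0$ and $c$, depending only on $k$, $j$ and $\varepsilon$, such that for every large $d$ there is a layout with*
$$m\le m_0,\qquad |T|\ge c\,d^{j'},\qquad m|U|\ge(1-\varepsilon)\binom dj\Big/\binom kj .$$

**Proof.** Let $\lambda_n(R)=|\Lambda_n\cap[0,R)^k|$. The lattice $\Lambda_n$ has rank $n$, and its real span passes through the center of $[0,1]^k$. Hence $\lambda_n(R)=(\gamma_n+o(1))R^n$ as $R\to\infty$, with $\gamma_n>0$. Since $\Lambda_n$ contains the integer constants, shifting the interval $[0,R)$ by an integer does not change the count.

By Lagrange interpolation there are positive integers $\Delta$ and $L$, depending only on $k$, with the following property. Suppose a polynomial of degree less than $j$ takes, at some $j$ points of $[k]$, values that are multiples of $\Delta$ and less than $2R$ in absolute value. Then its coefficients are integers, and its absolute value is less than $LR$ on all of $[k]$.

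Put $\delta=\varepsilon/3$, and fix a positive integer $n$ with $(1+2L/n)^j<1+\delta$. Fix $N$ so large that Fact 2.2 holds for every non-empty $j$-uniform hypergraph on $k(n+1)\Delta$ vertices. For large $d$ set
$$s=\lfloor d/N\rfloor,\qquad R=\Delta s,\qquad q=(n+1)R,$$
$$U=\Lambda_j\cap[0,nR)^k,\qquad T=\Delta\cdot\big(\Lambda_{j'}\cap[0,s)^k\big).$$
Then $U+T\subseteq[0,q)^k$, and $|T|=\lambda_{j'}(s)\ge c\,d^{j'}$ for a suitable $c>0$.

Divide $[k]\times\{0,\dots,q-1\}$ into *cells*. Two points are in the same cell if they lie in the same row and their second coordinates have the same quotient on division by $R$ and the same residue modulo $\Delta$. There are $k(n+1)\Delta$ cells, each with $s$ points. Let $F$ be the $j$-uniform hypergraph on the cells in which $j$ cells form an edge if some block $\langle u+t\rangle$, with $u\in U$ and $t\in T$, meets all of them.

We bound $|F|$ from above. Take an edge of $F$, witnessed by $\langle u+t\rangle$, and let $J$ be the set of its $j$ rows. Choose any point $(i,z_i)$ in its cell in row $i$, for each $i\in J$. Every $z_i-u_i$ is a multiple of $\Delta$ and less than $2R$ in absolute value. Interpolate these differences and add the result to $u$. This shows that $(z_i)_{i\in J}$ is the restriction of a member of $\Lambda_j\cap[-LR,(n+L)R)^k$.

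There are $\binom kj$ choices of $J$, and the edges of $F$ give $|F|s^j$ distinct sets of points in all. So for large $d$,
$$|F|\,s^j\le\binom kj\lambda_j\big((n+2L)R\big)\le(1+\delta)\binom kj|U| . \tag{4}$$

Take $\varphi_1,\dots,\varphi_m$ from Fact 2.2, so that $m\le m_0:=N^j$. Choose disjoint $s$-element subsets $Q_1,\dots,Q_N$ of $[d]$. Define the frame $P_\nu$ by mapping each cell $Z$ bijectively onto $Q_{\varphi_\nu(Z)}$.

If $j$ points of a block $\langle u+t\rangle_\mu$ lay in $P_\nu$, their cells would give an edge of $\varphi_\mu(F)$ inside the range of $\varphi_\nu$. Thus (2) holds. Finally, by (4),
$$m|U|\ge\frac{1-\delta}{1+\delta}\cdot\frac{(Ns)^j}{j!\binom kj}.$$
As $Ns/d\to1$ and $(1-\delta)/(1+\delta)>1-\varepsilon$, the lemma follows. ∎

We can now prove (ii). Average the function $f$ of the given scheme over the $2^d$ translations of the cube, acting on both classes at once. The result satisfies (a)–(c), and takes the value $\alpha$ at every vertex of $A$ and $\beta$ at every vertex of $B$.

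Take the graph of the layout from Lemma 3.5. Regard the images of $X$ as vertices of $A$ and the images of $Y$ as vertices of $B$. Since $|\bar x|=|\bar y|+k$, two such images are adjacent in $H^d_k$ exactly when $\bar y\subset\bar x$. Thus edges go to edges. Condition 1 of Lemma 3.2 holds because $A$ is independent, and condition 2 is Lemma 3.3. Therefore $\alpha|X|+\beta|Y|\ge|E|$, and Lemma 3.4 gives
$$\frac\beta{m|U|}+\Big(\frac{2km_0}\varepsilon\Big)^k\frac\alpha{|T|}\ \ge\ 1-\varepsilon . \tag{5}$$
Insert the bounds of Lemma 3.5 and multiply by $(1-\varepsilon)\binom dj/\binom kj$. The coefficient of $\alpha$ becomes $O(d^{j-j'})=O(d^{2j-k-1})$. We obtain (1) with $(1-\varepsilon)^2$ in place of $1-\varepsilon$. As $\varepsilon$ was arbitrary, Theorem 3.1 is proved. ∎

**Proof of Theorem 1.1.** Let $k$ be $2r$ or $2r-1$, and take $j=r$. Part (i) gives the upper bounds for the worst case ratio. For the lower bounds, add (1) to the same inequality with $A$ and $B$ exchanged:
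$$\big(1+C\,d^{\,2r-k-1}\big)\,\frac{\alpha+\beta}2\ \ge\ (1-\varepsilon)\binom dr\Big/\binom kr .$$
The first factor tends to 1 if $k=2r$, and is constant if $k=2r-1$. This gives the lower bounds for the average ratio, which is at most the worst case ratio. ∎

## 4 The case of a single cube and the lattice

In $H^d_k$ the first condition of Lemma 3.2 was automatic. In $C^d(k)$ and $L^d(k)$ it has to be checked. The two theorems below together make up Theorem 1.3.

**Theorem 4.1.** *For fixed odd $k=2r-1$, the worst case ratios of $C^d(k)$ and $L^d(k)$ are $\Theta(d^r)$.*

**Proof.** As $C^d(k)$ is a spanned subgraph of $L^d(k)$, we need an upper bound for the lattice and a lower bound for the cube.

For $z\in\mathbb Z^d$, $I\subseteq[d]$ and $0\le h\le k$, form the following complete bipartite subgraph of $L^d(k)$. One class consists of the points $z+v$, where $v$ is supported in $I$ and $\|v\|^2=h$. The other consists of the points $z+v'$, where $v'$ is supported outside $I$ and $\|v'\|^2=k-h$. In both classes we allow only integer vectors $v$, $v'$ with at most $r$ non-zero entries.

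A vertex lies in $O(2^dd^r)$ of these subgraphs. The ends of an edge differ in at most $k$ coordinates, which can be split into two sets of size at most $r$. Hence the edge is covered for at least $2^{d-k}$ choices of $I$. Fact 2.1 gives ratio $O(d^r)$, uniformly over the finite spanned subgraphs.

For the lower bound take the layout of Lemma 3.5 with $j=j'=r$ and $\varepsilon=1/2$, and map its graph into $C^d(k)$. The images of $X$ all have the same size, so their Hamming distances are even and they form an independent set. As before, $\bar x$ and $\bar y$ are adjacent exactly when $\bar y\subset\bar x$. So Lemma 3.2 applies, and (5) holds with both $\alpha$ and $\beta$ replaced by the largest ratio in the scheme. Both $m|U|$ and $|T|$ are $\Omega(d^r)$, which proves the claim. ∎

**Theorem 4.2.** *The worst case ratios of $C^d(2)$ and $L^d(2)$ are $(1+o(1))d/2$ and $(1+o(1))d$, respectively.*

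**Proof.** The points at distance 1 from a point $z$ span a complete graph in $C^d(2)$. In $L^d(2)$ they span a complete multipartite graph with classes $\{z+\mathbf e_i,z-\mathbf e_i\}$. In both cases every edge is covered twice. A vertex lies in $d$ of these subgraphs in the cube and in $2d$ of them in the lattice. Fact 2.1 gives the upper bounds.

For the lower bound on the cube, take $k=2$, $j=1$ and a single frame of width $q=\lfloor d/2\rfloor$. Condition (2) is then vacuous. Put $R=\lfloor\varepsilon q\rfloor$ and
$$U=\{(c,c):0\le c<q-R\},\qquad T=\{0,\dots,R-1\}^2 .$$
This is a layout, because $\Lambda_2=\mathbb Z^2$.

Within a component of its graph, the sets $\bar x$ with $x\in X$ have the same $M_0$, and their vectors $M_1$ differ by multiples of $(1,1)$. Indeed, passing through a vertex of $Y$ replaces a block $\langle u+t\rangle$ by a block $\langle u'+t\rangle$. If two of these sets were at Hamming distance 2, they would differ by one exchange inside one row. Their vectors $M_1$ would then differ in exactly one coordinate, which is impossible. So condition 1 of Lemma 3.2 holds, and condition 2 again follows from Lemma 3.3.

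By Lemma 3.4, the largest ratio $\sigma$ in any scheme satisfies
$$\sigma\Big(1+\frac{16\,|U|}{\varepsilon^2\,|T|}\Big)\ \ge\ (1-\varepsilon)|U|\ \ge\ (1-\varepsilon)^2q . \tag{6}$$
For fixed $\varepsilon$ we have $|U|/|T|=O(1/d)$, and the bound for the cube follows.

For the lattice put $q=2\lfloor d/2\rfloor$, and define $R$, $U$, $T$ from $q$ as before. Let the $2q$ points of the frame be the vectors $\pm\mathbf e_1,\dots,\pm\mathbf e_q$, with opposite vectors placed in the same row. Keep only those vertices of $\Gamma$ whose set $w$ contains no two opposite vectors, and map each of them to the sum of the vectors in $w$.

Edges go to edges. The $\ell_1$-distance between two images is the size of the symmetric difference of their sets, and adjacent points of $L^d(2)$ have $\ell_1$-distance 2. So both conditions of Lemma 3.2 follow as they did for the cube.

There are $2^\ell\binom q\ell$ permitted sets of size $\ell=\lfloor\varepsilon q/2\rfloor$, and a random one uses a given axis with probability $\ell/q$. Thus a given block can be added to it with probability at least $1-\varepsilon$. The number of permitted sets of size $\ell+2$ is at most $(2q/(\ell+1))^2\le16/\varepsilon^2$ times the number of size $\ell$. Hence the estimates of Lemma 3.4 remain true, and so does (6), now with $q\ge d-1$. ∎

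## 5 Conclusion

For each fixed $k$ we found the order of the information ratio of $H^d_k$, and for even $k$ its asymptotic value. The lower bounds use only Shannon inequalities, and they are matched by coverings with Hamming balls.

For odd $k=2r-1\ge3$ we have not determined the constant. Using the coverings for $j=r-1$ and $j=r$ together gives the upper bound $(1+o(1))\binom dr/\binom{2r}r$, the same as for $k=2r$. By [6] this is sharp for $r=1$. Our argument loses a constant factor here because $|X|$ is no longer negligible compared with $|Y|$. The first open case is whether the ratio of $H^d_3$ is asymptotically $d^2/12$.

Theorem 1.3 does not cover $C^d(k)$ and $L^d(k)$ for even $k\ge4$. The covering in the proof of Theorem 4.1 still gives $O(d^{k/2})$. In the lower bound, however, the images of $X$ need not be independent, so Lemma 3.2 does not apply directly. We do not know whether $d^{k/2}$ is the right order for every even $k$.
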